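# Uniqueness of nonnegative $l_p$ matrix/tensor sparse decomposition for generic data and generic $p\in(0,2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the nonnegative $l_p$ regularized decomposition of a matrix or tensor of order $m$, of any size and with any number of components, we prove that the optimal factors are unique up to permutation for generic data and all but finitely many $p\in(0,m)$. For matrices, generic uniqueness also holds under $l_1$ regularization once a ridge term of any positive weight is put on one factor. For pure $l_1$ regularization, we prove that generic data determine the number and the $l_1$-norms of the components, and we obtain uniqueness of the factors under additional local conditions.

*Keywords:* Sparse decomposition; Regularization parameter; Global optimal solution; Generic uniqueness; Stationary point

## 1. Introduction

Nonnegative sparse decomposition writes a matrix or tensor as a sum of rank-one components, each involving a small part of the data. It is a standard tool in feature extraction and co-clustering [10,11,15]. In these applications the output of interest is the factors themselves, since their supports are read as groups of genes, documents or users. If two different decompositions are both optimal, then this reading depends on the solver, and the regularization parameter does not determine the sparsity pattern.

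For the $l_1$ regularized model of Papalexakis et al. [15], Wang et al. [20] gave a threshold for the parameters beyond which all factors vanish. Their analysis assumes that the optimal solution is unique [20, Assumption 2.1]. For the Lasso, uniqueness is known when the design is in general position [18]. For decompositions there is a further difficulty, because the same fitted tensor may have many factorizations.

Existing results are of three kinds. First, an exact decomposition is unique under structural conditions on its factors, such as Kruskal's condition [13], separability [6] and scattering conditions [10,19]. An optimal solution computed from data need not satisfy them.

Second, generic data determine the fitted tensor. Qi et al. proved this for best nonnegative rank-$K$ approximation [16]; see also [12] for ridge regularized matrix products. For higher-order tensors, Qi et al. [17] further obtained uniqueness of the factors when $K\le 3$. For larger $K$ they need conditions on the tensor space and an approximation lying off the boundary. General criteria based on differentiating in the data, as in [5], do not separate two factorizations of the same tensor.

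Third, degeneracy can be removed by giving every variable its own generic perturbation or weight [3,9]. The resulting model no longer treats the components alike.

In this paper, we consider penalties that are the same for all components, with no bound on the number of components. We obtain three results for generic data.

* For $l_p$ regularization of every mode, with or without an additional $l_1$ term, the optimal solution is unique up to permutation for every $p\in(0,m)$ outside a finite set of algebraic numbers. Here $m$ is the order of the tensor. In addition, there are finitely many stationary points, and essentially different local minimizers have different values (Theorem 2.1). No condition is placed on the factors. The result covers all $p\ne1$ sufficiently close to $1$.
* For matrices, the $l_1$ model has a unique solution up to permutation as soon as a ridge term of any positive weight is added on one factor (Theorem 3.1).
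* For the pure $l_1$ model of any order, all optimal solutions have the same number of components, with the same pairwise distinct $l_1$-norms. The solution is unique up to permutation if $K\le2$, or if a rank condition holds at one optimal solution (Theorem 3.2).

We do not prove unconditional uniqueness for the pure $l_1$ model with $K\ge3$. Nor do we compute the exceptional exponents, so a given rational value such as $p=1/2$ is not decided. The main tool for the first result is Ax's functional transcendence theorem [1], applied to powers in the manner of Bays et al. [2]. Uniqueness for almost every exponent was obtained earlier, by other means, for univariate ReLU interpolation [14].

We use the following notation. Bold lowercase, bold uppercase and calligraphic letters denote vectors, matrices and tensors, respectively. The outer product is denoted by $\circ$, the all-ones vector by $\mathbf 1$, and the $l$th unit vector by $\mathbf e_l$. The norms $\|\cdot\|_1$, $\|\cdot\|_p$, $\|\cdot\|_{\rm F}$ and the inner product $\langle\cdot,\cdot\rangle$ are entrywise. We write $Df[\mathcal H]$ for the derivative of $f$ in the direction $\mathcal H$, and $\operatorname{td}$ for transcendence degree over $\mathbb R$. A property holds for *generic* data if it fails only within a finite union of analytic submanifolds of positive codimension. It then holds for almost all data, and in particular for almost all nonnegative data.

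## 2. Uniqueness analysis of latent factors in $l_p$ matrix/tensor decomposition

Let $m\ge2$, $K\ge1$ and $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_m}$. For factor matrices $\mathbf X^{(i)}=(\mathbf x^{(i,1)},\dots,\mathbf x^{(i,K)})\in\mathbb R^{n_i\times K}$, put

$$\theta=(\mathbf X^{(1)},\dots,\mathbf X^{(m)}),\qquad \mathcal T_j=\circ_{i=1}^m\mathbf x^{(i,j)},\qquad \varphi(\theta)=\sum_{j=1}^K\mathcal T_j .$$

We call $\mathcal T_1,\dots,\mathcal T_K$ the components of $\theta$. Consider the problem

$$\min_{\theta\ge0}\ F(\theta;\mathcal A)=\|\mathcal A-\varphi(\theta)\|_{\rm F}^2+\sum_{i=1}^m\Big(\lambda^{(i)}\|\mathbf X^{(i)}\|_1+\rho^{(i)}\|\mathbf X^{(i)}\|_p^p\Big),\tag{2.1}$$

where $p>0$, $\lambda^{(i)},\rho^{(i)}\ge0$ and $\lambda^{(i)}+\rho^{(i)}>0$. The objective is continuous and coercive, so an optimal solution exists. If all $\lambda^{(i)}$ vanish, (2.1) is the pure $l_p$ model. If all $\rho^{(i)}$ vanish, it is the $l_1$ model of [15,20]. Throughout, uniqueness is understood up to a simultaneous permutation of the columns of the factor matrices.

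We call $\theta\ge0$ *stationary* if $\partial F/\partial\theta_k=0$ for every positive entry $\theta_k$. This includes all local minimizers and all KKT points. Put $\mathcal R=\mathcal A-\varphi(\theta)$ and $\mathcal G_k=\theta_k\,\partial\varphi/\partial\theta_k$. Then stationarity reads

$$2\langle\mathcal R,\mathcal G_k\rangle=\lambda_k\theta_k+p\rho_k\theta_k^p\qquad\text{whenever }\theta_k>0,\tag{2.2}$$

where $\lambda_k,\rho_k$ are the parameters of the mode containing $\theta_k$. If $\theta_k$ is the $l$th entry of $\mathbf x^{(i,j)}$, then $\mathcal G_k$ is the slice of $\mathcal T_j$ whose $i$th index equals $l$, padded with zeros. The right side of (2.2) is positive, so $\mathcal G_k\neq0$. Hence all factors of a zero component vanish at a stationary point.

We call a set or map *definable* if it is first-order definable in the real field with the exponential and the restricted analytic functions. The function $F$ is definable jointly in $\theta$, $\mathcal A$, $p$ and the parameters. We use the following standard facts [7,8].

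* **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
* **(D2)** A definable family of nonempty sets has a definable selection.
* **(D3)** A definable set can be partitioned into finitely many connected analytic submanifolds, on each of which a given definable map is analytic.

By (D3), a definable property holds for generic data unless it fails on a nonempty open set. Our first lemma turns such a failure into an identity.

**Lemma 2.1.** *Suppose that, for every $\mathcal A$ in a nonempty open set, there are stationary points $\theta,\theta'$ that have equal objective values and satisfy a given definable condition. Then on some open ball $U$ they can be chosen as analytic functions of $\mathcal A$ with constant supports. Their common value $V(\mathcal A)$ satisfies $\nabla V=2\mathcal R$. Moreover, $\varphi(\theta)=\varphi(\theta')$ on $U$, and the two penalties are equal.*

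**Proof.** The first assertion follows from (D2), (D3) and the finiteness of the number of supports. By the chain rule and stationarity, $\nabla V=2(\mathcal A-\varphi(\theta))$. The same formula holds for $\theta'$. Hence the fitted tensors agree, and so do the penalties. □

We call such functions *branches*. To compare two branches, we use the following case of Ax's theorem [1, Theorem 3]. If real analytic functions $f_1,\dots,f_n$ on $U$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{td}\mathbb R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}Df.\tag{2.3}$$

Here fields are taken inside the field of fractions of the analytic functions on $U$, and $\operatorname{rank}Df$ is the maximal rank of the Jacobian on $U$. The next lemma is a functional analogue of [2, Theorem 1.1].

**Lemma 2.2.** *Let $p$ be transcendental, let $z_1,\dots,z_n$ be positive analytic functions on $U$, and put $u_k=z_k^p$. Let $t$ be the dimension of the $\mathbb Q$-span of $\log z_1,\dots,\log z_n$ modulo constants. Then*

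$$\operatorname{td}\mathbb R(z,u)\ge t+\operatorname{rank}Dz .$$

**Proof.** Choose a basis $f_1,\dots,f_t$ among the $\log z_k$. Let $\kappa$ be the dimension of the space

$$\Big\{(\alpha,\beta)\in\mathbb Q^t\times\mathbb Q^t:\ \sum_i(\alpha_i+p\beta_i)f_i\text{ is constant}\Big\},$$

and write a basis of it as the rows of $(\mathbf M_0,\mathbf M_1)$. In this space $\beta=0$ forces $\alpha=0$, so $\mathbf M_1$ has rank $\kappa$. Thus some $\kappa\times\kappa$ minor of $\mathbf M_0+x\mathbf M_1$ is a nonzero polynomial in $x$ with rational coefficients. Since $p$ is transcendental, $\mathbf M_0+p\mathbf M_1$ has rank $\kappa$. Hence the real span of the $\log z_k$ modulo constants has dimension at most $t-\kappa$.

On the other hand, the functions $f_i,pf_i$ span a $\mathbb Q$-space of dimension $2t-\kappa$ modulo constants. Applying (2.3) to a basis chosen among them gives

$$\operatorname{td}\mathbb R(\log z,z,u)\ge 2t-\kappa+\operatorname{rank}Dz .$$

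Removing the logarithms lowers the transcendence degree by at most $t-\kappa$, and the result follows. □

We now show that an identity between two branches survives independent rescalings of certain groups of entries.

**Lemma 2.3.** *Let $p$ be transcendental and all $\rho^{(i)}>0$. Let $\theta,\theta'$ be stationary branches on $U$ with $\varphi(\theta)=\varphi(\theta')$. List the positive entries of both as $z_1,\dots,z_n$, with corresponding slices $\mathcal G_1,\dots,\mathcal G_n$. Then $\{1,\dots,n\}$ can be partitioned into classes such that, at every point of $U$:*

(i) *slices in the same class are parallel;*

(ii) *the identity $\varphi(\theta)=\varphi(\theta')$ remains true when the entries in each class $C$ are multiplied by an arbitrary positive number $\tau_C$.*

**Proof.** Let $\mathbb K=\mathbb R(z)$. Let $\Gamma$ be the group of $\gamma\in\mathbb Z^n$ for which $z^\gamma=\prod_kz_k^{\gamma_k}$ is constant. As the $z_k$ are positive, $\mathbb Z^n/\Gamma$ is torsion-free, hence free of rank $t$, with $t$ as in Lemma 2.2. Choose Laurent monomials $v_1,\dots,v_t$ in $z$ that represent a basis of it. Each $z_k$ is a constant times a Laurent monomial in $v$, so $\mathbb K=\mathbb R(v_1,\dots,v_t)$.

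The entries of the $\mathcal G_k$ lie in $\mathbb K$. Let $d$ be the rank of these tensors over $\mathbb K$, which is also their maximal rank at points of $U$. We claim that

$$\operatorname{rank}Dz\ge d.\tag{2.4}$$

Suppose $Dz[\mathcal H]=0$ at some point. Then $\varphi(\theta)$, $\mathcal G_k$ and $z_k^p$ all have zero derivative in the direction $\mathcal H$. Differentiating (2.2) gives $\langle\mathcal H,\mathcal G_k\rangle=0$ for every $k$. So the kernel of $Dz$ is orthogonal to all the slices, which proves (2.4).

Renumber so that $\mathcal G_1,\dots,\mathcal G_d$ form a basis over $\mathbb K$, and put $\xi_i=\langle\mathcal R,\mathcal G_i\rangle$ for $i\le d$. The residual $\mathcal R$ is the same for both branches. Hence, by (2.2),

$$u_k=z_k^p=\frac{2\langle\mathcal R,\mathcal G_k\rangle-\lambda_kz_k}{p\rho_k}=h_k(\xi_1,\dots,\xi_d),$$

where $h_k$ is a polynomial over $\mathbb K$ of degree exactly one. Its linear coefficients are the coordinates of $2\mathcal G_k/(p\rho_k)$ in the chosen basis. Lemma 2.2 and (2.4) now give

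$$t+d\le\operatorname{td}\mathbb R(z,u)\le\operatorname{td}\mathbb R(v_1,\dots,v_t,\xi_1,\dots,\xi_d).$$

Therefore $v_1,\dots,v_t,\xi_1,\dots,\xi_d$ are algebraically independent over $\mathbb R$.

Put $k$ and $l$ in the same class if $h_k$ and $h_l$ are proportional over $\mathbb K$. Then $\mathcal G_k$ and $\mathcal G_l$ are proportional over $\mathbb K$, so their $2\times2$ minors vanish identically. As neither slice vanishes anywhere, (i) follows.

If $\gamma\in\Gamma$, then $u^\gamma=(z^\gamma)^p$ is constant. Since the $\xi_i$ are algebraically independent over $\mathbb K$, the rational function $\prod_kh_k^{\gamma_k}$ is constant. Each $h_k$ is irreducible, so unique factorization gives

$$\sum_{k\in C}\gamma_k=0\qquad\text{for every class }C\text{ and every }\gamma\in\Gamma.\tag{2.5}$$

Each entry of $\varphi(\theta)-\varphi(\theta')$ is a polynomial in $z$ that vanishes on $U$. Group its terms according to the coset of their exponent modulo $\Gamma$. Each group sums to a constant multiple of one Laurent monomial in $v$, and different cosets give different monomials. By the algebraic independence of the $v_i$, each group sums to zero. By (2.5), the rescaling in (ii) multiplies all terms of a group by the same number. This proves (ii). □

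For a ray of nonnegative rank-one tensors, define the *ray sum* of $\theta$ as the sum of its components on that ray.

**Lemma 2.4.** *Under the assumptions of Lemma 2.3, $\theta$ and $\theta'$ have the same ray sums at every point of $U$.*

**Proof.** Fix a point of $U$ and an index $\mathbf l=(l_1,\dots,l_m)$. Let $\mathcal T=\circ_i\mathbf x^{(i)}$ be a component of $\theta$ or $\theta'$ that is positive at $\mathbf l$. The rescaling multiplies this entry of $\mathcal T$ by the monomial $\tau_{C_1}\cdots\tau_{C_m}$, where $C_i$ is the class of the $l_i$th entry of $\mathbf x^{(i)}$.

By Lemma 2.3(i), this monomial determines the set of directions of the $m$ slices

$$\mathbf x^{(1)}\circ\cdots\circ\mathbf x^{(i-1)}\circ\mathbf e_{l_i}\circ\mathbf x^{(i+1)}\circ\cdots\circ\mathbf x^{(m)},\qquad i=1,\dots,m.$$

Since $m\ge2$, the directions occurring in mode $i$ of these slices are exactly those of $\mathbf e_{l_i}$ and $\mathbf x^{(i)}$, which may coincide. As $l_i$ is known, the direction of $\mathbf x^{(i)}$ is determined. Thus components with the same monomial at $\mathbf l$ lie on the same ray.

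By Lemma 2.3(ii), the entries at $\mathbf l$ of the two rescaled sums are equal as polynomials in the $\tau_C$. Compare coefficients and add those belonging to a given ray. This shows that the two ray sums agree at $\mathbf l$, and $\mathbf l$ was arbitrary. □

It remains to recover the factors from the ray sums. The first assertion below is the usual balancing property; see [4,15].

**Lemma 2.5.** *Let $0<p<m$. At a stationary point of (2.1), every component determines its own factors, and nonzero components on the same ray are equal. At a local minimizer, no two nonzero components lie on the same ray.*

**Proof.** Write the factors of a nonzero component as $e^{\sigma_i}\mathbf q^{(i)}$ with $\|\mathbf q^{(i)}\|_1=1$, and let $\mathcal P=\circ_i\mathbf q^{(i)}$. Summing (2.2) over the $i$th factor gives

$$\psi_i(\sigma_i)=2\langle\mathcal R,\mathcal P\rangle e^{\sigma_1+\cdots+\sigma_m},\qquad \psi_i(\sigma)=\lambda^{(i)}e^\sigma+p\rho^{(i)}\|\mathbf q^{(i)}\|_p^p\,e^{p\sigma}.\tag{2.6}$$

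The $\psi_i$ are strictly increasing and the values $\psi_i(\sigma_i)$ coincide. Hence, for given $\mathcal P$, the sum of the $\sigma_i$ determines each of them. This proves the first assertion.

Suppose another component on the same ray has exponents $\sigma_i+\delta_i$ with $\delta=\sum_i\delta_i>0$. By (2.6), $\log\psi_i(\sigma_i+\delta_i)-\log\psi_i(\sigma_i)=\delta$. Since $0<(\log\psi_i)'\le\max\{1,p\}$, we get $\delta\le\max\{1,p\}\delta_i$ for each $i$. Summing gives $m\le\max\{1,p\}$, a contradiction.

Finally, suppose two nonzero components are equal. Multiply all factors of one by $(1+\varepsilon)^{1/m}$ and all factors of the other by $(1-\varepsilon)^{1/m}$, where $0<\varepsilon<1$. This preserves $\varphi$. It strictly lowers the penalty, because $x^{1/m}$ and $x^{p/m}$ are strictly concave. So the point is not a local minimizer. □

We can now prove the main result.

**Theorem 2.1.** *For any $m\ge2$, $n_1,\dots,n_m$ and $K$, there is a finite set $\Omega$ of algebraic numbers with the following property. Let $p\in(0,m)\setminus\Omega$, and let $\lambda^{(i)}\ge0$ and $\rho^{(i)}>0$ for all $i$. Then, for generic $\mathcal A$:*

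(i) *problem (2.1) has finitely many stationary points;*

(ii) *two local minimizers with the same objective value differ only by a permutation of the components.*

*In particular, the optimal solution is unique up to permutation.*

**Proof.** First let $p$ be transcendental. By Lemmas 2.1 and 2.4, for generic $\mathcal A$ any two stationary points with the same value have the same ray sums. Fix such an $\mathcal A$.

By Lemma 2.5, the nonzero ray sums of a local minimizer are exactly its nonzero components, and these determine the factors. This gives (ii).

By (D3), the stationary set is a finite union of connected manifolds, each with constant support. The derivative of $F$ along each of them vanishes, so there are finitely many stationary values. Each value determines the ray sums. By Lemma 2.5, each nonzero ray sum is split into at most $K$ equal components, whose factors are then determined. This gives (i).

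Now let $\Omega$ be the set of $p\in(0,m)$ such that, for some admissible parameters, (i) or (ii) fails on a nonempty open set of data. By (D3), a definable set is finite if and only if all its points are isolated. So (i) and (ii) are first-order conditions, and $\Omega$ is definable. We have shown that $\Omega$ contains no transcendental number, so it contains no interval. By (D1), it is finite. □

For instance, $p=3/\pi$ is admissible for every order, size and number of components. For parameter selection we have the following consequence.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, multiply all regularization parameters by $\tau>0$. For generic $\mathcal A$, finitely many values of $\tau$ divide $(0,\infty)$ into open intervals on each of which the optimal solution is unique up to permutation and, suitably labeled, is analytic in $\tau$ with constant support.*

**Proof.** The set of pairs $(\mathcal A,\tau)$ for which uniqueness fails is definable. By Theorem 2.1 and Fubini's theorem, it has measure zero. Hence the definable set of those $\mathcal A$ for which uniqueness fails on an interval of $\tau$ has empty interior. For any other $\mathcal A$, apply (D1)–(D3) in the variable $\tau$. □

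The set $\Omega$ cannot be omitted from Theorem 2.1.

**Example 2.1.** Let $m=n_1=n_2=K=2$ and $p=1$, with penalty $2\|\mathbf X\|_1+2\|\mathbf Y\|_1$. Let $w>0$, and let $\mathbf P,\mathbf Q$ be positive matrices with unit column sums. Then $(\mathbf X,\mathbf Y)=(w\mathbf P,w\mathbf Q)$ is stationary for

$$\mathbf A=w^{-1}\mathbf 1\mathbf 1^\top+w^2\mathbf P\mathbf Q^\top .$$

Take $w=2$ and $\mathbf P,\mathbf Q$ invertible. Variations of $\mathbf P$ and $\mathbf Q$ produce all matrices with zero column sums and zero row sums, respectively. Together these span the matrices with zero total sum. The total sum $4/w+2w^2$ has nonzero derivative in $w$. So this map from five parameters to four entries is a submersion, and an open set of data has a curve of stationary points. Thus assertion (i) fails at $p=1$, and the $l_1$ model needs a different argument.

## 3. Uniqueness analysis of latent factors in $l_1$ matrix/tensor decomposition

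In this section, we compare two branches of optimal solutions given by Lemma 2.1. Their common residual has the symmetric derivative

$$M=D\mathcal R=\tfrac12\nabla^2V .$$

After shrinking $U$, we assume that $M$ has constant rank. Since $\mathcal A=\mathcal R+\varphi(\theta)$, every $\mathcal H\in\ker M$ equals the derivative of the fitted tensor in the direction $\mathcal H$. The idea is to move the residual along directions in which the penalty can be computed explicitly.

**Lemma 3.1.** *Let $E$ be a subspace orthogonal to $\ker M$ at every point of $U$, and let $\mathcal A_0\in U$. For every sufficiently small $\mathcal S\in E$, there is a smooth curve $\mathcal A(\tau)\in U$, $0\le\tau\le1$, starting at $\mathcal A_0$, along which the residual is $\mathcal R(\mathcal A_0)+\tau\mathcal S$.*

**Proof.** By symmetry, $E$ lies in the range of $M$. By constancy of the rank, the pseudoinverse $M^+$ is smooth. For small $\mathcal S$, the solution of $\dot{\mathcal A}=M(\mathcal A)^+\mathcal S$ exists up to time $1$, and along it $\dot{\mathcal R}=\mathcal S$. □

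We first treat matrices with a ridge term on one factor:

$$\min_{\mathbf X,\mathbf Y\ge\mathbf 0}\ \|\mathbf A-\mathbf X\mathbf Y^\top\|_{\rm F}^2+\lambda\|\mathbf X\|_1+\mu\|\mathbf Y\|_1+\rho\|\mathbf Y\|_{\rm F}^2 .\tag{3.1}$$

For $\mu=0$, this is a penalized form of nonnegative sparse coding [4,11].

**Theorem 3.1.** *Let $\lambda>0$, $\mu\ge0$ and $\rho>0$. For any size, any $K$ and generic $\mathbf A$, the optimal solution of (3.1) is unique up to permutation.*

**Proof.** By Lemma 2.1, it suffices to show that two branches $(\mathbf X,\mathbf Y)$ and $(\mathbf X',\mathbf Y')$ of optimal solutions agree up to permutation at some point.

For a nonzero component $\mathbf x_j\mathbf y_j^\top$, let $\mathbf W_j$ be the submatrix of $2\mathbf R$ on its support. With vectors restricted to their supports, stationarity reads

$$\mathbf W_j\mathbf y_j=\lambda\mathbf 1,\qquad \mathbf W_j^\top\mathbf x_j=\mu\mathbf 1+2\rho\mathbf y_j.\tag{3.2}$$

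Differentiate in a direction $\mathbf H\in\ker M$. We get $\mathbf W_j\dot{\mathbf y}_j=\mathbf 0$ and $\mathbf W_j^\top\dot{\mathbf x}_j=2\rho\dot{\mathbf y}_j$, so $2\rho\|\dot{\mathbf y}_j\|_2^2=\dot{\mathbf x}_j^\top\mathbf W_j\dot{\mathbf y}_j=0$. It follows that $\lambda\mathbf 1^\top\dot{\mathbf x}_j=\mathbf y_j^\top\mathbf W_j^\top\dot{\mathbf x}_j=0$. Hence $\mathbf H=\sum_j\dot{\mathbf x}_j\mathbf y_j^\top$ has zero column sums.

Fix a point of $U$, and from now on let $\mathbf R$ and $\mathbf W_j$ refer to this point. By Lemma 3.1, for every small $\mathbf z\in\mathbb R^{n_2}$ there is a point of $U$ at which twice the residual equals $2\mathbf R+\mathbf 1\mathbf z^\top$. Denote the factors there by $\mathbf x_j(\mathbf z)$ and $\mathbf y_j(\mathbf z)$.

Let $E_j\subset\mathbb R^{n_2}$ be the space of vectors $\mathbf v$ supported within the support of $\mathbf y_j$ for which $\mathbf W_j\mathbf v$ is a multiple of $\mathbf 1$. It contains $\mathbf y_j\neq\mathbf 0$. Let $\Pi_j$ be the orthogonal projection onto $E_j$, and define $\mathbf w_j\in E_j$ by $\mathbf W_j\mathbf v=\langle\mathbf w_j,\mathbf v\rangle\mathbf 1$ for $\mathbf v\in E_j$. Put

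$$\mathbf a_j=\mu\Pi_j\mathbf 1,\qquad \mathbf n_j(\mathbf z)=\mathbf w_j+\Pi_j\mathbf z .$$

The first equation of (3.2) gives $\mathbf y_j(\mathbf z)\in E_j$ and $\langle\mathbf n_j,\mathbf y_j(\mathbf z)\rangle=\lambda$. Projecting the second onto $E_j$ gives $\mathbf a_j+2\rho\mathbf y_j(\mathbf z)=\|\mathbf x_j(\mathbf z)\|_1\mathbf n_j$. Therefore

$$\mathbf a_j+2\rho\mathbf y_j(\mathbf z)=\frac{2\rho\lambda+\langle\mathbf a_j,\mathbf n_j\rangle}{\|\mathbf n_j\|_2^2}\,\mathbf n_j.\tag{3.3}$$

Completing the square, we find that the penalty of $\mathbf y_j(\mathbf z)$ equals $(g_j(\mathbf z)-\|\mathbf a_j\|_2^2)/(4\rho)$, where

$$g_j(\mathbf z)=\frac{\big(2\rho\lambda+\langle\mathbf a_j,\mathbf n_j(\mathbf z)\rangle\big)^2}{\|\mathbf n_j(\mathbf z)\|_2^2}.$$

By (3.2), the penalty of the first factor is twice the inner product of the residual with the fitted matrix. So it is the same on both branches, and the penalties of the second factor also agree. Thus $\sum_jg_j-\sum_jg'_j$ is constant near $\mathbf 0$, and hence constant as a rational function.

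Let $Z_j=-\mathbf w_j+E_j^\perp$, a proper affine subspace of $\mathbb R^{n_2}$. The function $g_j$ is nonnegative and continuous off $Z_j$, and it tends to $+\infty$ at each point of $Z_j$. Moreover, $Z_j$ determines $E_j$, $\mathbf w_j$ and $\mathbf a_j$. Hence it determines $g_j$ and, by (3.3), $\mathbf y_j$.

Cancel the subspaces common to the lists $(Z_j)$ and $(Z'_j)$, counting multiplicities. Suppose some remain, and take one of largest dimension, say $Z$ from the first list. Every remaining subspace of the second list meets $Z$ in a proper, possibly empty, affine subspace. So some point of $Z$ lies on none of them. Near this point the first sum is unbounded and the second is bounded, a contradiction. The lists therefore agree, and $\mathbf Y=\mathbf Y'$ after a permutation.

Finally, replace the $l$th row of $\mathbf X$ by that of $\mathbf X'$. This preserves $\mathbf X\mathbf Y^\top$. It also preserves the sum of that row, because (3.2) expresses this sum through the $l$th rows of $\mathbf R$ and $\mathbf X\mathbf Y^\top$. So the new pair is optimal. By (3.2), every optimal pair satisfies

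$$\lambda\|\mathbf x_j\|_1=\mu\|\mathbf y_j\|_1+2\rho\|\mathbf y_j\|_2^2\qquad\text{for all }j.$$

Hence the replacement changes no column sum of $\mathbf X$, which means that the two rows are equal. Thus $\mathbf X=\mathbf X'$. □

We now turn to the pure $l_1$ model of [15,20], of any order and with all $\lambda^{(i)}>0$:

$$\min_{\theta\ge0}\ \|\mathcal A-\varphi(\theta)\|_{\rm F}^2+\sum_{i=1}^m\lambda^{(i)}\|\mathbf X^{(i)}\|_1.\tag{3.4}$$

Call a nonzero component $\mathcal T_j$ of $\theta$ *rigid* if every variation of the positive entries of $\theta$ that preserves $\varphi(\theta)$ to first order also preserves $\|\mathcal T_j\|_1$ to first order. This is a rank condition on the Jacobian at $\theta$. It holds for all nonzero components if the only such variations are rescalings of factors within a component.

**Theorem 3.2.** *For any order, size and $K$, and for generic $\mathcal A$, any two optimal solutions $\theta,\theta'$ of (3.4) satisfy the following.*

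(i) *They have the same fitted tensor and the same number of nonzero components. The $l_1$-norms of these components are pairwise distinct and are the same for both solutions.*

(ii) *Every rigid component of $\theta$ is a component of $\theta'$. If at most two nonzero components of $\theta$ are not rigid, and in particular if $K\le2$, then $\theta=\theta'$ up to permutation.*

(iii) *If $m=2$ and the residual submatrix on the support of each nonzero component of $\theta$ has full column rank, then $\theta=\theta'$ up to permutation.*

**Proof.** By Lemma 2.1, it suffices to verify the assertions at some point of $U$ for two branches of optimal solutions.

Write each nonzero component as $s_j\mathcal P_j$, where $\mathcal P_j=\circ_i\mathbf q^{(i,j)}$ and $\|\mathbf q^{(i,j)}\|_1=1$. By the arithmetic–geometric mean inequality, its least possible penalty is $\Lambda s_j^{1/m}$ with $\Lambda=m(\prod_i\lambda^{(i)})^{1/m}$, and exactly one scaling of the factors attains it. We therefore use the variables $\eta=(s_j,\mathbf q^{(i,j)})$, with supports fixed. We have

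$$f(\eta;\mathcal A):=\Big\|\mathcal A-\sum_js_j\mathcal P_j\Big\|_{\rm F}^2+\Lambda\sum_js_j^{1/m}\ge V(\mathcal A),$$

with equality on the branch. The first-order conditions are

$$\langle\mathcal R,\dot{\mathcal P}_j\rangle=0\ \text{ for every variation of }\eta,\qquad c_j:=\langle\mathcal R,\mathcal P_j\rangle=\frac{\Lambda}{2m}s_j^{1/m-1}.\tag{3.5}$$

Consequently,

$$Dc_j[\mathcal H]=\langle M\mathcal H,\mathcal P_j\rangle.\tag{3.6}$$

(i) If $M\mathcal H=0$, then $Ds_j[\mathcal H]=0$ by (3.5) and (3.6). The sum of the entries of $\mathcal H$ is then $\sum_jDs_j[\mathcal H]=0$. So the all-ones tensor is orthogonal to $\ker M$. By Lemma 3.1, we may add a small constant $\tau$ to all entries of the residual. By (3.6), this changes $c_j$ to $c_j+\tau$, and likewise for $c'_j$. Equality of the penalties gives

$$\sum_j(c_j+\tau)^{-1/(m-1)}=\sum_j(c'_j+\tau)^{-1/(m-1)} .$$

Differentiating repeatedly at $\tau=0$, we get $\sum_jc_j^{-k-1/(m-1)}=\sum_j(c'_j)^{-k-1/(m-1)}$ for all integers $k\ge0$. By the invertibility of Vandermonde matrices, the lists $(c_j)$ and $(c'_j)$ agree with multiplicities.

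After shrinking $U$ and relabeling, we have $c_j=c'_j$ and $s_j=s'_j$ throughout $U$. We may also assume that each equality $c_j=c_k$ holds everywhere or nowhere on $U$. By (3.6) and the symmetry of $M$,

$$M(\mathcal P_j-\mathcal P'_j)=0.\tag{3.7}$$

Next we use second-order optimality. Let $L$ be the derivative of $\sum_js_j\mathcal P_j$ with respect to $\eta$. Let $Q$ be half the Hessian in $\eta$ of $\Lambda\sum_js_j^{1/m}-2\langle\mathcal R,\sum_js_j\mathcal P_j\rangle$, with $\mathcal R$ held fixed. Half the Hessian of $f-V$ in $(\eta,\mathcal A)$ is

$$\Phi(\zeta,\mathcal H)=\|\mathcal H-L\zeta\|_{\rm F}^2+Q(\zeta,\zeta)-\langle\mathcal H,M\mathcal H\rangle .$$

This form is nonnegative, and it vanishes at $(D\eta[\mathcal H],\mathcal H)$ for every $\mathcal H$. Let $\zeta_j$ be the coordinate direction of $s_j$, and let $\dot s_j(\zeta)$ be the $s_j$-coordinate of $\zeta$. By (3.5),

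$$L\zeta_j=\mathcal P_j,\qquad Q(\zeta_j,\zeta)=-\gamma_j\dot s_j(\zeta),\qquad\gamma_j=\frac{\Lambda(m-1)}{2m^2}s_j^{1/m-2}>0.\tag{3.8}$$

The same formulas hold for $\theta'$, with the same $M$ and $\gamma_j$.

If $c_j=c_k$ on $U$ for some $j\ne k$, then $M(\mathcal P_j-\mathcal P_k)=0$ by (3.6). This gives $\Phi(\zeta_j-\zeta_k,\mathcal P_j-\mathcal P_k)=-\gamma_j-\gamma_k<0$, which is impossible. So the $s_j$ are pairwise distinct.

(ii) If $\mathcal T_j$ is rigid, then $\dot s_j$ vanishes on $\ker L$. So there is a tensor $\mathcal N$ with $\dot s_j(\zeta)=\langle\mathcal N,L\zeta\rangle$ for all $\zeta$. Put

$$\mathcal H=\mathcal P_j-\gamma_j\mathcal N,\qquad \mathcal H'=\mathcal P'_j-\gamma_j\mathcal N .$$

By (3.8), the derivative of $\Phi(\cdot,\mathcal H)$ at $\zeta_j$ in the direction $\zeta$ is $2\gamma_j(\langle\mathcal N,L\zeta\rangle-\dot s_j(\zeta))=0$. Since $\Phi(\cdot,\mathcal H)$ is convex with minimum value zero, $\Phi(\zeta_j,\mathcal H)=0$.

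By (3.7), $\langle\mathcal H',M\mathcal H'\rangle=\langle\mathcal H,M\mathcal H\rangle$. Hence

$$\Phi'(\zeta'_j,\mathcal H')=\gamma_j^2\|\mathcal N\|_{\rm F}^2-\gamma_j-\langle\mathcal H,M\mathcal H\rangle=\Phi(\zeta_j,\mathcal H)=0 .$$

Thus $\zeta'_j$ minimizes $\Phi'(\cdot,\mathcal H')$. The vanishing of the derivative there gives

$$\dot s'_j(\zeta')=\langle\mathcal N,L'\zeta'\rangle\qquad\text{for all }\zeta'.$$

Now fix a mode $i$ and an index $l$. In both solutions, take the variation that rescales the corresponding slice of every component at unit rate. Then $L\zeta$ and $L'\zeta'$ both equal that slice of the common fitted tensor, so

$$s_j\mathbf q^{(i,j)}_l=\dot s_j(\zeta)=\dot s'_j(\zeta')=s_j\mathbf q'^{(i,j)}_l .$$

This holds for all $i$ and $l$, and therefore $\mathcal T_j=\mathcal T'_j$.

To finish (ii), take the inner products of the same slice of the fitted tensor with the all-ones tensor and with $\mathcal R$. By (2.2), the slice of $\mathcal T_j$ has inner product $c_js_j\mathbf q_l^{(i,j)}$ with $\mathcal R$. We obtain

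$$\sum_js_j\big(\mathbf q^{(i,j)}_l-\mathbf q'^{(i,j)}_l\big)=0,\qquad\sum_jc_js_j\big(\mathbf q^{(i,j)}_l-\mathbf q'^{(i,j)}_l\big)=0 .$$

Rigid components contribute nothing. If at most two terms remain, they vanish because the $c_j$ are distinct. All components then agree, and so do their factors.

(iii) Equations (3.2) hold with $\lambda=\lambda^{(1)}$, $\mu=\lambda^{(2)}$ and $\rho=0$. For $\mathbf H\in\ker M$ they give $\mathbf W_j\dot{\mathbf y}_j=\mathbf 0$ and $\mathbf W_j^\top\dot{\mathbf x}_j=\mathbf 0$. Full column rank yields $\dot{\mathbf y}_j=\mathbf 0$. As in the proof of Theorem 3.1, $\mathbf H$ therefore has zero column sums.

By (3.7), this applies to $\mathbf H=\mathcal P_j-\mathcal P'_j$, so $\mathbf q^{(2,j)}=\mathbf q'^{(2,j)}$. Since $s_j=s'_j$, we get $\mathbf Y=\mathbf Y'$. The row replacement at the end of the proof of Theorem 3.1 is valid for $\rho=0$ and gives $\mathbf X=\mathbf X'$. □

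The conditions in (ii) and (iii) involve only one optimal solution, yet for generic data they exclude competing solutions with any support. Whether these conditions can be dropped for $K\ge3$ remains open.
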